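# Trapped Turns in Hybrid Pose Synchronization on SE(3): With Half-Turn Resets, the Switching-Variable Laws Are Global Exactly on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether the two hybrid pose synchronization laws of Lin, Wang, Su, Zeng and Tayebi, which are globally asymptotically stable on trees, can be used on any other graph. We first show that they cannot when the hysteresis width exceeds an explicit threshold. This condition always holds if the switching variables are reset to a half-turn. On every connected graph with a cycle, both closed loops then have an asymptotically stable set of unsynchronized equilibria, for all admissible weighting matrices, inertias, gains and positive edge weights. Under a weaker condition, which covers all reset angles of magnitude at least $0.9\pi$, a large complete graph with $N$ bodies and equal weights carries at least $2^{cN^2}$ stable unsynchronized equilibria. On the same graph, the velocity-based law without switching variables is almost globally stable. Finally, we show that the hysteresis condition cannot be dropped and that its constant is optimal.

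## 1. Introduction

Pose synchronization requires a team of rigid bodies to agree on attitude and position through interactions between neighbors. The topology of $\mathrm{SO}(3)$ rules out global asymptotic stability (GAS) by continuous time-invariant feedback (Bhat and Bernstein, 2000). Almost global asymptotic stability (AGAS), which allows a null set of exceptional initial states, is then the natural goal.

Hybrid feedback removes this obstruction on trees, as Mayhew et al. (2012) showed with quaternions. Wang and Tayebi (2022) introduced a real switching variable that both flows and jumps. Boughellaba et al. (2025) placed such a variable on each edge of a tree to synchronize attitudes. Lin et al. (2026) extended the design to $\mathrm{SE}(3)$, with general weighting matrices and with or without velocity measurements. They name general graphs as a direction for further work.

Some cycles are known to defeat gradient laws. Long rings support twisted states on the circle (Wiley et al., 2006) and on other multiply connected manifolds (Markdahl, 2021). The recent preprint arXiv:2612.23868 treats geodesic coupling on graphs with one cycle, and notes that its argument gives no general converse when there are several. For the usual smooth potentials, however, many short cycles are harmless. Complete graphs have no spurious local minima (Sarlette and Sepulchre, 2009), and sufficiently dense Kuramoto networks synchronize almost globally (Kassabov et al., 2021). One might therefore expect the hybrid laws to work on a triangle, on a complete graph, or on a tree with one very weak extra link.

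With half-turn resets they work on none of these. The switching variables can store a full turn around a cycle, and no reset releases it. The effect resembles flux trapping in a superconducting ring with a Josephson junction (Tinkham, 1996), whose energy is the function $h$ of Section 4.

*Contributions:* All results concern the laws of Lin et al. (2026) with admissible parameters. Let $\delta$ be the hysteresis width, $\gamma$ the penalty on the switching variables, and $\theta_{\min}$ the smallest magnitude of a reset angle.

1. If $\delta>2\pi\gamma(\pi-\theta_{\min})$, then both laws fail to be AGAS on every connected graph with a cycle, whatever the positive edge weights. In this range GAS, AGAS and acyclicity are equivalent. The range contains every design with resets to $\pm\pi$, the angle that allows the largest $\delta$.
2. Above a second threshold $\delta_1$, which is no larger than the first, equal weights fail on all graphs with sufficiently small effective resistances. Large complete graphs have $2^{cN^2}$ or more stable equilibria whose attitude error is bounded below independently of $N$.
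3. If $\delta<\delta_1$, then suitable positive edge weights give GAS on every connected graph. Consequently, the factor $2\pi$ in the first result cannot be lowered.

Section 2 collects preliminaries, and Section 3 describes the closed loops. Section 4 analyzes the potential function on graphs with cycles. Sections 5, 6 and 7 present the three results. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Notations

The rotation by the angle $\psi$ about the unit vector $n$ is $\mathcal R_a(\psi,n)=\exp(\psi n^\times)$. The angle of $Y\in\mathrm{SO}(3)$ is $\angle Y\in[0,\pi]$. It is subadditive and invariant under inversion and conjugation. We call $Y$ a *half-turn* if $\angle Y=\pi$, which holds exactly when its two unit quaternions have zero real part.

A pose is $X=(R,p)\in\mathrm{SE}(3)$, and $\xi^\wedge\in\mathfrak{se}(3)$ is the element associated with $\xi\in\mathbb R^6$. For a function $f$ of $X$, the vector $\nabla_Xf\in\mathbb R^6$ is defined by $\xi^\top\nabla_Xf=\frac{d}{ds}f(X\exp(s\xi^\wedge))|_{s=0}$.

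### 2.2 Graph Theory

Let $\mathcal G$ be a connected simple graph with $N\ge2$ vertices and $M$ edges. Each edge $k$ has a positive end, a negative end and a weight $w_k>0$. A *cycle edge* is an edge that lies on some cycle. A *circulation* is a function on the oriented edges with zero net flow at every vertex.

Regard the weights as conductances. We use the following facts (Lyons and Peres, 2016, Chs. 2–3). Let $f$ be the unit current from $i$ to $j$, and let $\varphi$ be its potential.

- The effective resistance is $r=\varphi_i-\varphi_j=\sum_kf_k^2/w_k$, and all potentials lie in $[\varphi_j,\varphi_i]$.
- The flow $f$ is a convex combination of unit flows along simple paths that follow the direction of the current.
- Every vector-valued function $x$ on the vertices satisfies $\|x_i-x_j\|^2\le r\sum_{k=\{a,b\}}w_k\|x_a-x_b\|^2$.

### 2.3 Hybrid Systems and Analytic Functions

Hybrid solutions and stability are understood as in Goebel et al. (2012).

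We also use the gradient inequality of Łojasiewicz (see Absil et al., 2005). If $f$ is real analytic near $p$, then $|f-f(p)|^{1-\nu}\le C\|\nabla f\|$ near $p$ for some $\nu\in(0,1)$ and $C>0$. In particular, all critical points near $p$ have the value $f(p)$.

## 3. Problem statement

The bodies obey
$$\dot X_i=X_i\xi_i^\wedge,\qquad \mathbb I_i\dot\xi_i=\mathrm{ad}_{\xi_i}^\top\mathbb I_i\xi_i+F_i,$$
with mass-inertia matrices $\mathbb I_i$ and control inputs $F_i$. An edge $k$ with positive end $i$ and negative end $j$ has the relative pose $\bar X_k=X_j^{-1}X_i$, the relative attitude $\bar R_k=R_j^\top R_i$, and a switching variable $\theta_k\in\mathbb R$.

Given a weighting matrix $\mathbb A=\left[\begin{smallmatrix}A&b\\ b^\top&d\end{smallmatrix}\right]\succ0$ and a unit vector $u$, set
$$W=A-bb^\top/d,\qquad V(Y)=\mathrm{tr}(W(I_3-Y)),\qquad T(\theta)=\mathcal R_a(\theta,u).$$
The edge potential of Lin et al. (2026) is
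$$U(X,\theta)=P(R,\theta)+\tfrac d2\|p-(I_3-R)b/d\|^2,\qquad P(R,\theta)=V(RT(\theta))+\tfrac\gamma2\theta^2 .$$
With $y_i=p_i+R_ib/d$, the network potential splits as
$$\bar U=\sum_kw_kU(\bar X_k,\theta_k)=E+\frac d2\sum_{k=\{i,j\}}w_k\|y_i-y_j\|^2,\qquad E=\sum_kw_kP(\bar R_k,\theta_k).\tag{1}$$
Lin et al. take $w_k=1$.

For a finite reset set $\Theta$, let $\mu(R,\theta)=P(R,\theta)-\min_{\theta'\in\Theta}P(R,\theta')$. Each switching variable follows
$$\begin{cases}\dot\theta_k=-k_\theta\,\partial_\theta P(\bar R_k,\theta_k),&\mu(\bar R_k,\theta_k)\le\delta,\\ \theta_k^+\in\arg\min_{\theta'\in\Theta}P(\bar R_k,\theta'),&\mu(\bar R_k,\theta_k)\ge\delta.\end{cases}\tag{2}$$
The law with velocity measurements is
$$F_i=-\tfrac{k_X}2\nabla_{X_i}\bar U-K_\xi\xi_i-K_e\sum_{j\sim i}(\xi_i-\xi_j).\tag{3}$$
The velocity-free law, written in terms of its auxiliary errors $\tilde X_i$, is
$$F_i=-\tfrac{k_X}2\nabla_{X_i}\bar U-k_{\tilde X}\chi_i,\qquad \dot{\tilde X}_i=\tilde X_i(\xi_i-K_{\hat X}\chi_i)^\wedge,\qquad \chi_i=\tfrac12\nabla_XU(\tilde X_i,\tilde\theta_i).\tag{4}$$
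Here $\tilde\theta_i$ follows (2) with the attitude of $\tilde X_i$ in place of $\bar R_k$. Scalar gains are positive, and matrix gains are symmetric positive definite.

**Assumption 1.** The parameters are admissible in the sense of Lin et al. (2026, Lemma 3). That is, $W$ has orthonormal eigenvectors $v_i$ with eigenvalues $0<\lambda_1\le\lambda_2<\lambda_3$, the axis $u$ and the number $\Delta_W^*>0$ are chosen as in that lemma, and
$$0<\theta_{\min}\le\theta_{\max}\le\pi,\qquad 0<\gamma<\frac{4\Delta_W^*}{\pi^2},\qquad 0<\delta<\Big(\frac{4\Delta_W^*}{\pi^2}-\gamma\Big)\frac{\theta_{\max}^2}2,$$
where $\theta_{\min}$ and $\theta_{\max}$ are the extreme magnitudes in $\Theta$.

Define
$$G=\mathrm{tr}(W)I_3-W,\qquad a_i=\lambda_i\|u\times v_i\|^2,\qquad \kappa=u^\top Gu=a_1+a_2+a_3 .$$
We need two properties from that lemma and its proof.

- **(P1)** $\kappa-2a_i\ge\Delta_W^*$ for $i=1,2,3$. The left side is the quantity denoted there by $\Delta(v_i,u)$.
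- **(P2)** Every critical point of $P$ other than $(I_3,0)$ satisfies $\mu>\delta$.

Put $\Delta=\pi^2\gamma/4<\Delta_W^*$, and let $g=\lambda_1+\lambda_2$, the smallest eigenvalue of $G$. Adding two or three of the inequalities in (P1), and using $a_i\le\lambda_i$, gives
$$\lambda_1>\Delta,\qquad \kappa>3\Delta,\qquad a_3<g-\Delta,\qquad \kappa<2g-\Delta.\tag{5}$$

We identify poses that differ by a common left translation. Only relative poses that come from actual poses are allowed, so no failure below is caused by inconsistent data around a cycle.

A *configuration* is a point $(R_1,\dots,R_N,\theta)$ modulo a common rotation. It is *synchronized* if all $\bar R_k=I_3$. Its *rest state* has equal $y_i$, zero velocities and, for (4), $(\tilde X_i,\tilde\theta_i)=(I_4,0)$. The *target* is the synchronized configuration with $\theta=0$, or its rest state.

**Lemma 1.** *Under Assumption 1, the following hold for both laws.*

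1. *Every maximal solution is complete and bounded, and jumps finitely often. Its limit points are rest states of critical points of $E$ with $\mu\le\delta$ on all edges. If the target is the only such critical point, then it is GAS.*
2. *Let $\mathcal K$ be a nonempty compact set of configurations on which $E$ equals a constant $E^*$ and $\mu<\delta$ on all edges. Suppose $E>E^*$ at all other points of a neighborhood of $\mathcal K$. Then the rest states of $\mathcal K$ form an asymptotically stable set of equilibria.*

*Proof.* See Appendix A.

On a tree the pairs $(\bar R_k,\theta_k)$ are independent coordinates, so (P2) and Lemma 1 recover the GAS theorems of Lin et al. Our objective is to decide whether any other graph has this property.

## 4. The potential function on graphs with cycles

### 4.1 A Single Edge

An edge between two synchronized bodies has the energy
$$h(\theta)=P(I_3,\theta)=\kappa(1-\cos\theta)+\tfrac\gamma2\theta^2 .$$
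This function is even, and $h'>0$ on $(0,\pi]$. Define
$$h^*=\min_{\theta\ge\pi}h(\theta),\quad E_0=\frac{2\pi^2\gamma\kappa}{\kappa+\gamma},\quad \delta_1=h^*-h(\theta_{\min}),\quad \delta_2=2\pi\gamma(\pi-\theta_{\min}).$$

**Lemma 2.** *Under Assumption 1, the value $h^*$ is attained at some $\theta^*\in(\pi,2\pi)$ with $h''(\theta^*)>0$. Moreover, $h^*\le E_0$ and $\delta_1\le\delta_2$. If $\theta_{\min}\ge0.9\pi$, then $\delta_1<0$.*

*Proof.* See Appendix B.

The bound on $\gamma$ that makes resets effective therefore always creates a second well near a full turn. The threshold $\delta_1=\mu(I_3,\theta^*)$ decides whether this well triggers a reset.

### 4.2 Frustrated Configurations

Write $Y_k=\bar R_kT(\theta_k)$ and $P_k=P(\bar R_k,\theta_k)$. Choose unit quaternions $q_i$ for the attitudes, and let $\mathbf t(\theta)=(\cos\frac\theta2,u\sin\frac\theta2)$. For an edge with positive end $i$ and negative end $j$, set
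$$\eta_k=\mathrm{Re}\big(q_j^{-1}q_i\,\mathbf t(\theta_k)\big).$$
Then $\eta_k=0$ exactly when $Y_k$ is a half-turn. Shifting $\theta_k$ by $2\pi$ changes the sign of $\eta_k$ and leaves $Y_k$ unchanged.

Every vertex of a cycle meets two of its edges, so the product of the $\eta_k$ over a cycle does not depend on the choice of quaternions. Borrowing a term from spin glasses (Toulouse, 1977), define the closed set of *frustrated* configurations
$$\Omega=\Big\{\prod_{k\in\mathcal C}\eta_k\le0\ \text{ for some cycle }\mathcal C\Big\}.$$

A continuous path can leave $\Omega$ only if $Y_k$ becomes a half-turn on some cycle edge. The next lemma bounds the cost of this event, independently of the length of the cycle.

**Lemma 3.** *Under Assumption 1, if $Y_k$ is a half-turn for some edge $k$ of a cycle $\mathcal C$, then*
$$\sum_{l\in\mathcal C}\sqrt{P_l}>\sqrt{E_0}.$$

*Proof.* See Appendix C.

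Averaging this inequality along an electrical current, as in the extremal length method of Duffin (1962), gives an energy barrier on any graph. A twist about $u$ that follows the electrical potential lies below the barrier. This yields the following lemma.

**Lemma 4.** *Let Assumption 1 hold and let $\mathcal G$ contain a cycle. The set $\mathcal K$ of minimizers of $E$ over $\Omega$ is nonempty and compact. Moreover:*

1. *$\mathcal K$ lies in the interior of $\Omega$;*
2. *no configuration in $\mathcal K$ is synchronized;*
3. *$\mu(\bar R_k,\theta_k)\le\delta_2$ on $\mathcal K$ for every edge $k$.*

*Proof.* See Appendix D.

## 5. Necessity of the tree assumption

The main result can now be stated.

**Theorem 1.** *Let Assumption 1 hold, and suppose that*
$$\delta>2\pi\gamma(\pi-\theta_{\min}),\tag{6}$$
*which is automatic if $\Theta\subseteq\{-\pi,\pi\}$. Consider either law on a connected graph $\mathcal G$, with any edge orientation, positive edge weights, gains and inertias. The following are equivalent:*

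1. *the target is GAS;*
2. *the attitudes synchronize from almost every initial state;*
3. *$\mathcal G$ is a tree.*

*If $\mathcal G$ has a cycle, the closed loop has a nonempty, compact, asymptotically stable set of unsynchronized equilibria.*

*Proof.* We have seen that 3 implies 1, and clearly 1 implies 2. Suppose $\mathcal G$ has a cycle. By Lemma 4 and (6), the set $\mathcal K$ satisfies the hypotheses of Lemma 1(2), with the interior of $\Omega$ as the neighborhood. Its rest states therefore attract an open set of initial states. Since $\mathcal K$ is compact and contains no synchronized configuration, statement 2 fails. ∎

**Remark 1.** The weights are arbitrary. Under (6), adding a single edge to a tree therefore destroys AGAS, however small its weight. The attitude error may be small in that case.

Theorem 1 refers to all initial states of the closed loop, as do the theorems of Lin et al. Initializing the controller at zero is not a general remedy.

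**Proposition 1.** *Let $\mathcal G$ contain a cycle and let $\Theta=\{\pi\}$. Fix admissible $\mathbb A$ and $u$, a number $\delta\in(0,2\Delta_W^*)$, and the orientation, weights, gains and inertias. For either law and every sufficiently small $\gamma>0$, there is a nonempty open set of initial poses and velocities with the following property. Every maximal solution that starts there with $\theta=0$, and with $(\tilde X_i,\tilde\theta_i)=(I_4,0)$ for (4), satisfies*
$$\liminf_{t\to\infty}\max_k\angle\bar R_k>0 .$$

*Proof.* See Appendix E.

## 6. Multistability on highly connected graphs

On a highly connected graph, the other edges hold the ends of any given edge close together. The second well of $h$ then survives, and $\delta_1$ replaces $\delta_2$ as the relevant threshold.

**Theorem 2.** *Let Assumption 1 hold with $w_k=1$ and $\delta>\delta_1$. The last condition is automatic if $\theta_{\min}\ge0.9\pi$. There are positive constants $r_0,c,N_0$, depending only on $W,u,\gamma,\Theta,\delta$, such that the following hold for both laws and all orientations, gains and inertias.*

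1. *If the effective resistance between the ends of every edge is at most $r_0$, then there is a nonempty, compact, asymptotically stable set of unsynchronized equilibria.*
2. *On the complete graph with $N\ge N_0$ vertices, there are at least $2^{cN^2}$ distinct asymptotically stable equilibria with $\max_k\angle\bar R_k\ge c$.*

*Proof.* See Appendix F.

The switching variables are the cause of these attractors, as the next proposition shows. Its optimization step follows Sarlette and Sepulchre (2009), and its dynamical step is standard.

**Proposition 2.** *On a complete graph with $w_k=1$ and any $\mathbb A\succ0$, the smooth law obtained from (3) by fixing $\theta\equiv0$ makes the target AGAS.*

*Proof.* See Appendix G.

**Remark 2.** The simulations of Lin et al. use $W=\mathrm{diag}(3,35/9,6)$, $\gamma=10/\pi^2$, $\Theta=\{\pm0.9\pi\}$ and $\delta=0.21$. Theorem 2 applies to these values. Theorem 1 does not, since $\delta_2=2$. It applies once the resets are moved to $\pm\pi$, which preserves admissibility.

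## 7. Sharpness of the hysteresis condition

When $\delta<\delta_1$, a reset empties the second well. Weak additional edges then do no harm.

**Theorem 3.** *Let Assumption 1 hold with $\delta<\delta_1$. Choose a spanning tree of the connected graph $\mathcal G$. Give its edges weight $1$ and all other edges weight $\varepsilon$. For every sufficiently small $\varepsilon>0$, the target is GAS for both laws, with any gains and inertias.*

*Proof.* See Appendix H.

**Corollary 1.** *Theorem 1 becomes false if the factor $2\pi$ in (6) is replaced by any smaller constant.*

*Proof.* Fix $\mathbb A$ and $u$, and take $\Theta=\{\theta_{\min},\pi\}$. Since $\kappa(1-\cos\theta^*)\le h^*\le2\pi^2\gamma$, we have $\theta^*\to2\pi$ and $h^*/\gamma\to2\pi^2$ as $\gamma\to0$. Choosing first $\gamma$ and then $\theta_{\min}$ small therefore makes $\delta_1/\delta_2$ arbitrarily close to one. For small $\gamma$, every $\delta\in(0,\delta_1)$ is admissible. Theorem 3 now gives GAS on a weighted triangle with $\delta/\delta_2$ arbitrarily close to one. ∎

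## 8. Conclusion

With half-turn resets, and more generally under (6), trees are exactly the connected graphs on which the two hybrid laws of Lin et al. synchronize globally, or even almost globally. On large complete graphs with equal weights and $\delta>\delta_1$, the switching variables turn an AGAS law into one with exponentially many attractors in the number of edges. A small reset angle, narrow hysteresis and weak links outside a spanning tree restore GAS.

Two cases are not classified here: general graphs with $\delta_1\le\delta\le\delta_2$, and equal weights with $\delta<\delta_1$. The results make no claim about other hybrid architectures.

## Appendix

### A. Proof of Lemma 1

We use the Lyapunov functions of Lin et al. For (3), let
$$\mathcal L=k_X\bar U+\sum_i\xi_i^\top\mathbb I_i\xi_i .$$
For (4), add $k_{\tilde X}\sum_iU(\tilde X_i,\tilde\theta_i)$. Since $\mathcal G$ is connected, $\mathcal L$ has compact sublevel sets and vanishes only at the target.

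Along flows, the identity $\mathrm{ad}_\xi\xi=0$ gives
$$\dot{\mathcal L}=-k_Xk_\theta\sum_kw_k|\partial_\theta P(\bar R_k,\theta_k)|^2-\mathcal D .$$
For (3), $\mathcal D=2\xi^\top K\xi$, where $K=I_N\otimes K_\xi+L\otimes K_e\succ0$ and $L$ is the unweighted Laplacian. For (4),
$$\mathcal D=k_{\tilde X}\sum_i\big(2\chi_i^\top K_{\hat X}\chi_i+k_\theta|\partial_\theta U(\tilde X_i,\tilde\theta_i)|^2\big).$$

Every jump lowers $\mathcal L$ by at least a fixed positive multiple of $\delta$. Solutions are therefore bounded and jump finitely often. The complement of the jump set is open and lies in the flow set, so maximal solutions are complete.

After the last jump, LaSalle's principle applies in the closed flow set. Consider a flow in that set on which $\dot{\mathcal L}\equiv0$. For (3), $\xi\equiv0$ directly. For (4), (P2) gives $(\tilde X_i,\tilde\theta_i)\equiv(I_4,0)$, and then (4) gives $\xi\equiv0$. In both cases $F_i\equiv0$, so all derivatives of $\bar U$ vanish. By (1), the $y_i$ are equal and the configuration is critical for $E$. The function $\mathcal L$ also shows that the target is stable. This proves part 1.

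For part 2, choose a compact neighborhood of the rest states of $\mathcal K$ on which no jump is possible and $\mathcal L>k_XE^*$ away from those states. By the Łojasiewicz inequality and compactness, we can shrink it so that it contains no rest state of another critical point. A solution that starts in this neighborhood, below the minimum of $\mathcal L$ on its boundary, never leaves it. By part 1, it approaches the rest states of $\mathcal K$. The neighborhood can be arbitrarily small, which gives stability. ∎

### B. Proof of Lemma 2

By (5), $h(2\pi)=8\Delta<2\kappa+2\Delta=h(\pi)$. Also $h'(2\pi)>0$, and $h>h(2\pi)$ on $(2\pi,\infty)$. Hence $h^*$ is attained at some $\theta^*\in(\pi,2\pi)$. If $h''(\theta^*)=0$, minimality would force $h'''(\theta^*)=-\kappa\sin\theta^*=0$, which is false.

Since $\kappa>\gamma$ and $1-\cos x\le x^2/2$, we have $h^*\le h\big(2\pi\kappa/(\kappa+\gamma)\big)\le E_0$. Next,
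$$h^*\le h(2\pi-\theta_{\min})=h(\theta_{\min})+\delta_2,$$
so $\delta_1\le\delta_2$.

Finally, scale $W$ and $\gamma$ so that $\Delta=1$. Then $\gamma=4/\pi^2>0.4$, $\kappa>3$ and $E_0=8\kappa/(\kappa+\gamma)$. Also $h(0.9\pi)\ge1.95\kappa+1.62$. If $\kappa\ge3.3$, this exceeds $8>E_0$. If $\kappa<3.3$, it exceeds $7.47$, while $E_0<7.14$. Thus $\delta_1<0$ whenever $\theta_{\min}\ge0.9\pi$. ∎

### C. Proof of Lemma 3

Scale again so that $\Delta=1$. Then $g>2$ and $E_0=8\kappa/(\kappa+\gamma)<8$. For $Y=\mathcal R_a(\psi,n')$ and $z=\sin(\psi/2)\,n'$, Rodrigues' formula gives
$$V(Y)=2z^\top Gz=2\sum_i\lambda_i\|z\times v_i\|^2.\tag{7}$$

Label the distinguished edge $0$, and let $n$ be the axis of the half-turn $Y_0$. Put $t_l=\sqrt2\,|\theta_l|/\pi$, so that $P_l=V(Y_l)+t_l^2$. Summing over the other edges of the cycle, define
$$s=\sum_{l\ne0}\sqrt{V(Y_l)},\qquad t=\sum_{l\ne0}t_l .$$
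By Minkowski's inequality,
$$S:=\sum_{l\in\mathcal C}\sqrt{P_l}\ \ge\ \sqrt{V(Y_0)+t_0^2}+\sqrt{s^2+t^2}.\tag{8}$$

The ordered product of the matrices $(Y_lT(-\theta_l))^{\pm1}$ around the cycle is $I_3$. Hence every subadditive, inversion-invariant function $\ell$ on $\mathrm{SO}(3)$ satisfies
$$\ell(Y_0)\le\sum_{l\ne0}\ell(Y_l)+\sum_{l\in\mathcal C}\ell(T(\theta_l)).\tag{9}$$
By (7), $V(Y)\ge2g\sin^2(\angle Y/2)\ge4(\angle Y)^2/\pi^2$. Taking $\ell=\angle$ in (9) therefore gives $1\le s/2+(t_0+t)/\sqrt2$, that is,
$$t_0\ge\sqrt2-s/\sqrt2-t.\tag{10}$$

*Case 1: $g\ge3$.* Here $V(Y_0)\ge2g\ge6$. The Cauchy–Schwarz inequality and (10) give
$$\sqrt{V(Y_0)+t_0^2}\ge\frac{\sqrt3}2\sqrt6+\frac{t_0}2\ge\sqrt8-\frac s{2\sqrt2}-\frac t2\ge\sqrt8-\sqrt{s^2+t^2}.$$
By (8), $S\ge\sqrt8>\sqrt{E_0}$.

*Case 2: $g<3$.* By (5), $\lambda_2<2<2\lambda_1$ and $\kappa<5$. Hence $E_0<40/5.4<7.41$.

We first bound the deviation of $n$ from $u$. Let $\sigma(Y)=\frac12\|Yu-u\|=\|z\times u\|$. This function is subadditive and inversion-invariant, and it vanishes at every $T(\theta)$. Write $z=z_3v_3+z_\perp$ with $z_\perp\perp v_3$. We have $a_3<g$, and the eigenvalues of $G$ on $v_3^\perp$ exceed $\lambda_3$. Therefore
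$$\lambda_3\sigma(Y)^2\le2\big(a_3z_3^2+\lambda_3\|z_\perp\|^2\big)\le2z^\top Gz=V(Y).$$
Taking $\ell=\sigma$ in (9) yields
$$\sqrt{\lambda_3}\,\|n\times u\|\le s.\tag{11}$$

For a unit vector $x$, let $m(x)=\sqrt{2x^\top Gx-4}$. Since $\sum_i\|x\times v_i\|^2=2$,
$$m(x)^2=4(\lambda_1-1)+2(\lambda_2-\lambda_1)\|x\times v_2\|^2+2(\lambda_3-\lambda_1)\|x\times v_3\|^2,$$
and all three terms are nonnegative. For unit vectors, $\|x\times x'\|=\|xx^\top-x'x'^\top\|_F/\sqrt2$ satisfies the triangle inequality. Consequently, by $\lambda_2<2\lambda_1$ and (11),
$$|m(n)-m(u)|\le\sqrt{2(\lambda_2+\lambda_3-2\lambda_1)}\,\|n\times u\|\le\sqrt2\,s .$$
As $m(u)=\sqrt{2\kappa-4}>\sqrt2$, it follows that $m(n)\ge\sqrt2(1-s)$.

Now $V(Y_0)=4+m(n)^2$. The vectors $(0.8,0.4,0.4)$ and $(0.6\sqrt2,0.4)$ both have norm less than one. Using (10), we obtain
$$\begin{aligned}\sqrt{V(Y_0)+t_0^2}&\ge1.6+0.4\,m(n)+0.4\,t_0\\&\ge1.6+0.8\sqrt2-0.6\sqrt2\,s-0.4\,t\\&\ge1.6+0.8\sqrt2-\sqrt{s^2+t^2}.\end{aligned}$$
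By (8), $S^2\ge(1.6+0.8\sqrt2)^2>7.46>E_0$. ∎

### D. Proof of Lemma 4

For a cycle edge $k$, let $\varrho_k$ be $1/w_k$ plus the effective resistance between its ends in $\mathcal G-k$. Choose a cycle edge $e$ for which $\varrho_e$ is largest.

*The barrier.* Suppose $\eta_k=0$ for a cycle edge $k$. Take the unit current $f$ between its ends in $\mathcal G-k$, and put $f_k=1$. Then $\sum_lf_l^2/w_l=\varrho_k$. By the path decomposition, $|f|$ is a convex combination of indicator functions of cycles through $k$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\sqrt{E_0}<\sum_l|f_l|\sqrt{P_l}\le\sqrt{\varrho_kE}.$$
Thus
$$\eta_k=0\text{ on some cycle edge}\quad\Longrightarrow\quad E>E_0/\varrho_e.\tag{12}$$

*A frustrated configuration below the barrier.* Let $\varphi$ be the potential of the unit current in $\mathcal G-e$ from the positive to the negative end of $e$. Take $q_i=\mathbf t(2\pi\varphi_i/\varrho_e)$. For an edge $l$ with positive end $i$ and negative end $j$, put
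$$\phi_l=2\pi(\varphi_i-\varphi_j)/\varrho_e-2\pi\,\mathbf 1_{l=e}.$$
Then $\bar R_l=T(\phi_l)$, $|\phi_l|\le2\pi$ and $\phi_e=-2\pi/(w_e\varrho_e)$. Moreover,
$$\sum_lw_l\phi_l^2=\frac{4\pi^2}{\varrho_e^2}\Big(\big(\varrho_e-\tfrac1{w_e}\big)+\tfrac1{w_e}\Big)=\frac{4\pi^2}{\varrho_e}.$$

Set $\theta_l=-\kappa\phi_l/(\kappa+\gamma)$. Then $|\phi_l+\theta_l|\le2\pi\gamma/(\kappa+\gamma)<\pi$. Hence $\eta_e<0$ and all other $\eta_l$ are positive, so the configuration belongs to $\Omega$. Its energy satisfies
$$E\le\sum_l\frac{w_l}2\big(\kappa(\phi_l+\theta_l)^2+\gamma\theta_l^2\big)=\frac{\kappa\gamma}{2(\kappa+\gamma)}\sum_lw_l\phi_l^2=\frac{E_0}{\varrho_e}.$$

*Part 1.* The set $\Omega$ is closed, and $E$ has compact sublevel sets. Therefore $\mathcal K$ is nonempty and compact, and $E\le E_0/\varrho_e$ on it. By (12), every point of $\mathcal K$ has a cycle whose product is strictly negative. This is an open condition.

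*Part 2.* Suppose a point of $\mathcal K$ is synchronized, and take equal $q_i$. Then $\eta_l=\cos(\theta_l/2)$, so some cycle edge $k$ has $\cos(\theta_k/2)<0$. Setting every other $\theta_l$ to zero keeps the configuration in $\Omega$. By minimality these variables are already zero, and the other edges contribute nothing to the gradient of $E$.

Replace the attitude $R_i$ at the positive end of $k$ by $R_iT(s)$, and replace $\theta_k$ by $\theta_k-s$. This leaves $Y_k$ unchanged, so $dE/ds=-w_k\gamma\theta_k\ne0$ at $s=0$. By part 1 the point is a local minimum, a contradiction.

*Part 3.* Fix a point of $\mathcal K$, an edge $k$ and $\theta'\in\Theta$. Let $\theta''=\theta'-2\pi\,\mathrm{sgn}\,\theta'$. Replacing $\theta_k$ by $\theta'$ or by $\theta''$ gives opposite values of $\eta_k$ and changes no other $\eta_l$. At least one of the two new configurations therefore lies in $\Omega$. By minimality,
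$$P(\bar R_k,\theta_k)\le\max\{P(\bar R_k,\theta'),P(\bar R_k,\theta'')\}=P(\bar R_k,\theta')+2\pi\gamma(\pi-|\theta'|).$$
Since $\theta'$ was arbitrary, $\mu\le\delta_2$. ∎

### E. Proof of Proposition 1

The parameters are admissible for small $\gamma$. The constants in $O(\cdot)$ below do not depend on $\gamma$.

A cycle $\mathcal C$ has at least three edges, so two of them point the same way along it. Deleting these two splits $\mathcal C$ into two arcs. Let $\mathcal S$ be the vertex set of one arc. Start from the rest state with $\theta=0$, with $R_i=T(\pi)$ on $\mathcal S$ and $R_i=I_3$ elsewhere.

An edge with exactly one end in $\mathcal S$ has $\mu=2\kappa-\gamma\pi^2/2$. This exceeds $\delta$ because $\kappa\ge3\Delta_W^*$. All other edges have $\mu<0$. Hence exactly the edges of the cut are reset at time zero, which gives a vector $\theta^0\in\{0,\pi\}^M$. Its signed sum is a multiple of $2\pi$ around every cycle, and equals $\pm2\pi$ around $\mathcal C$.

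After the resets all $Y_k=I_3$, so $\mathcal L=O(\gamma)$. The same resets and the same bound hold on an open neighborhood of the initial poses and velocities.

For small $\gamma$ there are no further jumps, since $\mu\le P=O(\gamma)$. Also $\theta_k=O(1)$ and $\angle Y_k=O(\sqrt\gamma)$ from then on. The relative attitudes multiply to the identity around each cycle, so the signed sum of $\theta$ around it stays within $O(\sqrt\gamma)$ of $2\pi\mathbb Z$. By continuity, it stays within $O(\sqrt\gamma)$ of the corresponding sum of $\theta^0$.

Suppose a limit point is synchronized. It is critical by Lemma 1. Rotating one body about $u$ and compensating its incident switching variables leaves every $Y_k$ unchanged. Criticality therefore implies that $(w_k\theta_k)$ is a circulation. Expanding it in a fixed basis of cycles gives
$$\sum_kw_k\theta_k(\theta_k-\theta_k^0)=O(\sqrt\gamma).\tag{13}$$

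Each $\theta_k$ is a critical point of $h$, so it is zero or has magnitude greater than $\pi$. Since $\angle T(\theta_k)=O(\sqrt\gamma)$, the nonzero ones have magnitude at least $3\pi/2$. At least one is nonzero, because the signed sum around $\mathcal C$ is close to $\pm2\pi$. The left side of (13) is then at least $\frac34\pi^2\min_kw_k$, a contradiction for small $\gamma$.

The solution is bounded and has no synchronized limit point, which proves the claim. ∎

### F. Proof of Theorem 2

*Part 1.* Take $r_0<1$. A bridge has effective resistance one, so all edges are cycle edges. The synchronized configuration with one variable equal to $\theta^*$ and the others zero belongs to $\Omega$. Hence $E\le h^*$ on the set $\mathcal K$ of Lemma 4.

Since $W\succ0$ and $\gamma>0$, there is a constant $C$ such that $\|R-I_3\|_F^2\le CP(R,\theta)$ for all $(R,\theta)$. Applying the third fact of Section 2.2 to $i\mapsto R_i$ gives $\|\bar R_k-I_3\|_F^2\le Cr_0h^*$ on $\mathcal K$. Therefore, on $\mathcal K$,
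$$\mu(\bar R_k,\theta_k)\le h^*-\min_{\theta'\in\Theta}P(\bar R_k,\theta')\le\delta_1+O(\sqrt{r_0}).$$
This is less than $\delta$ for small $r_0$, and Lemmas 1 and 4 give the claim.

*Part 2.* The constants below do not depend on $N$ or on the orientation.

By Lemma 2 and the implicit function theorem, the equation $\partial_\theta P(R,\theta)=0$ has smooth solutions $\vartheta_0(R)$ and $\vartheta_1(R)$ near $I_3$, with $\vartheta_0(I_3)=0$ and $\vartheta_1(I_3)=\theta^*$. We have $\mu(I_3,0)<0$ and $\mu(I_3,\theta^*)=\delta_1<\delta$. On a small neighborhood of $I_3$, the two branches therefore have disjoint ranges and satisfy $\partial_\theta^2P>0$ and $\mu<\delta$.

Let $\Phi_s(R)=P(R,\vartheta_s(R))$ for $s=0,1$. Since $P$ has a nondegenerate minimum at $(I_3,0)$, the function $\Phi_0$ has a minimum at $I_3$ with Hessian $H\succ0$. The derivative of $\Phi_1$ at $I_3$ in the direction $u$ is $\kappa\sin\theta^*\ne0$.

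Fix a small $\epsilon>0$. Let $Q$ be any set of edges with maximum degree at most $\epsilon^2N$, and define
$$E_Q=\sum_{k\notin Q}\Phi_0(\bar R_k)+\sum_{k\in Q}\Phi_1(\bar R_k).$$
Write $R_i=\exp(x_i^\times)$, where $x$ lies in the compact convex set
$$\mathcal B=\Big\{x:\ \sum_ix_i=0,\ \|x_i\|\le\epsilon\ \text{for all }i\Big\}.$$

*Existence.* Consider the variations $R_i\mapsto\exp(\zeta_i^\times)R_i$, and let $\tau_i(x)$ be the gradient of $E_Q$ with respect to $\zeta_i$ at $\zeta=0$. Invariance under a common rotation gives $\sum_i\tau_i=0$.

An edge $\{i,j\}\notin Q$ contributes $H(x_i-x_j)+O(\epsilon^2)$ to $\tau_i$, for either orientation. An edge of $Q$ contributes $O(1)$. Hence
$$\tau_i=NHx_i+O(N\epsilon^2)\quad\text{on }\mathcal B .$$
For small $\epsilon$, the continuous map $x_i\mapsto x_i-(NH)^{-1}\tau_i(x)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, which is a critical point of $E_Q$.

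*Stability.* At this point, an edge outside $Q$ contributes
$$(\zeta_i-\zeta_j)^\top H(\zeta_i-\zeta_j)+O(\epsilon)\big(\|\zeta_i\|^2+\|\zeta_j\|^2\big)$$
to the second variation. An edge of $Q$ contributes the same expression with $O(1)$ in place of $O(\epsilon)$. When $\sum_i\zeta_i=0$, the total is at least
$$N\big(\lambda_{\min}(H)-O(\epsilon)\big)\sum_i\|\zeta_i\|^2 .$$
These variations are complementary to the common rotations. For small $\epsilon$, the critical point is thus a strict local minimum of $E_Q$ modulo rotation.

Since $\partial_\theta^2P>0$ on both branches, it gives a strict local minimum of $E$. By Lemma 1(2), its rest state is asymptotically stable. Different sets $Q$ give different equilibria, because $\theta$ determines $Q$.

*Counting.* Put $D=\lfloor\epsilon^2N\rfloor$. Some vertex, say vertex $1$, is the positive end of at least $(N-1)/2$ edges. Put $D$ of these edges in $Q$. Among the other vertices, form $\lfloor(N-1)/D\rfloor$ disjoint groups of size $D$, and add to $Q$ any set of edges inside the groups. All degrees in $Q$ are at most $D$. For large $N$, the number of choices is
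$$2^{\lfloor(N-1)/D\rfloor\binom D2}\ge2^{cN^2}.$$

For any of these equilibria, let $\alpha=\max_k\angle\bar R_k$, and rotate the configuration so that $R_1=I_3$. Criticality at vertex $1$ gives $D\,\nabla\Phi_1(I_3)+O(N\alpha)=0$. Since $\nabla\Phi_1(I_3)\ne0$ and $D\ge\epsilon^2N/2$, the angle $\alpha$ is bounded below by a positive constant. Decreasing $c$ if necessary completes the proof. ∎

### G. Proof of Proposition 2

*Every other equilibrium is linearly unstable.* Consider a critical point of $E$, with $\theta$ fixed at zero, whose Hessian is positive semidefinite. Put $S_i=\sum_{j\ne i}R_j$ and $B_i=WS_i^\top R_i$. Criticality makes $B_i$ symmetric. Replacing $R_i$ by $R_i\mathcal R_a(\psi,n)$ then changes $E$ by
$$(1-\cos\psi)\,n^\top(\mathrm{tr}(B_i)I_3-B_i)\,n,$$
which is nonnegative by the Hessian condition.

In particular, replacing $R_i$ by $R_j$ does not lower $E$, so $\mathrm{tr}((R_i-R_j)WS_i^\top)\ge0$. Add the same inequality with $i$ and $j$ exchanged. Since $S_i-S_j=R_j-R_i$, this gives $-\|(R_i-R_j)W^{1/2}\|_F^2\ge0$. The configuration is therefore synchronized.

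At every equilibrium other than the target, the Hessian $\mathcal H$ of $k_X\bar U/2$ thus has a negative eigenvalue. With $\mathbb I=\mathrm{blkdiag}(\mathbb I_i)$, the symmetric matrix $s^2\mathbb I+sK+\mathcal H$ is then singular for some $s>0$. So $s$ is an eigenvalue of the linearization. Its eigenvector has a nonzero velocity part, and hence survives the quotient by common translations.

*Every solution converges.* Let $\mathcal L_\epsilon=\mathcal L+\epsilon\sum_i(\nabla_{X_i}\bar U)^\top\mathbb I_i\xi_i$ and $\rho=\|\xi\|+\|\nabla\bar U\|$. Denote the state by $z$. On a given compact sublevel set of $\mathcal L$, and for small $\epsilon>0$, differentiation and Young's inequality give
$$\dot{\mathcal L}_\epsilon\le-c\rho^2,\qquad \|\dot z\|+\|\nabla\mathcal L_\epsilon\|\le C\rho .$$
Let $\ell$ be the limit of $\mathcal L_\epsilon$ along a nonconstant solution. Near a limit point, the Łojasiewicz inequality yields $-\frac d{dt}(\mathcal L_\epsilon-\ell)^\nu\ge c'\|\dot z\|$. The solution therefore has finite length and converges to one equilibrium, as in Absil et al. (2005).

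*The exceptional set is null.* By the center-stable manifold theorem (Shub, 1987, Theorem III.7), each linearly unstable equilibrium has a neighborhood in which the solutions that never leave lie on a submanifold of positive codimension. Countably many such neighborhoods cover the undesired equilibria. The initial states that converge to them lie in the preimages of these submanifolds under the flow at integer times, which form a null set. The target is stable by the function $\mathcal L$. ∎

### H. Proof of Theorem 3

By Lemma 1, it suffices to show that for small $\varepsilon$ the target is the only critical point of $E$ with $\mu\le\delta$ on all edges.

Use as coordinates the pairs $(\bar R_k,\theta_k)$ on tree edges and the variables $\theta_l$ on the other edges. Divide the critical point equation for each such $\theta_l$ by $\varepsilon$, so that it reads $\partial_\theta P(\bar R_l,\theta_l)=0$. The resulting system is smooth in $\varepsilon$, including at $\varepsilon=0$. Its solutions lie in a fixed compact set, because $\partial_\theta P=0$ bounds $\theta$.

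Consider a solution at $\varepsilon=0$ with $\mu\le\delta$ on all edges. Each tree edge is at a critical point of $P$, hence at $(I_3,0)$ by (P2). The configuration is then synchronized, and $h'(\theta_l)=0$ on the other edges. A nonzero $\theta_l$ would satisfy $|\theta_l|>\pi$, and hence
$$\mu(I_3,\theta_l)\ge h^*-h(\theta_{\min})=\delta_1>\delta .$$
So the solution is the target. By compactness, all solutions with $\mu\le\delta$ on all edges approach the target as $\varepsilon\to0$.

At the target and $\varepsilon=0$, the Jacobian of the system is block triangular. Its diagonal blocks are the positive definite Hessian of $P$ at $(I_3,0)$ and the positive number $h''(0)$. By the implicit function theorem, the system has exactly one solution in a fixed neighborhood of the target for all small $\varepsilon$. The target is always a solution, so it is the only one. ∎
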